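# Exploration with Linear $Q^\star$ Requires $d^{A-o(1)}$ Bits of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear value function in Reinforcement Learning (RL) is described by $d$ numbers, yet provably sample efficient exploration methods store far more. We show that this overhead can be unavoidable, and we identify its size. We consider episodic problems with a constant number $A\ge2$ of actions, deterministic transitions, random rewards, and an optimal $Q$-function that is linear in $d$ known features. Such problems are known to be learnable in polynomially many episodes. We prove that for every $\eta>0$, a learner that carries at most $d^{A-\eta}$ bits between episodes needs $\exp(d^{\Omega(1)})$ episodes to collect any reward, even though the optimal value is at least $0.99$. The bound is unconditional and allows unlimited computation. It holds with constant norm bounds, and with the horizon and $\log|\mathcal S|$ at most $d^\eta$. Conversely, $\widetilde O(d^A\log|\mathcal S|)$ bits suffice for polynomial sample complexity, so the exponent $A$ is tight.

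## 1 Introduction

Much of the appeal of linear function approximation in RL is its compactness. A policy for an enormous state space is specified by $d$ weights, and Q-learning stores little else. Methods with exploration guarantees are less frugal. To decide where to go next, they keep covariance matrices, lists of past policies, or all past data (Jin et al., 2020; Agarwal et al., 2020; Zanette & Wainwright, 2022). It is natural to ask whether such records are ever necessary.

We study this question when only the optimal action-value function $Q^\star$ is assumed to be linear. We take transitions to be deterministic, rewards to be random, and the number of actions $A$ to be constant. The statistical and computational sides of this model have both been studied. TensorPlan learns it from polynomially many samples (Weisz et al., 2021b; 2022), and no algorithm learns it in polynomial time unless NP = RP (Kane et al., 2022). Its memory requirement has remained open. TensorPlan stores about $d^A$ constraints, but to our knowledge nothing ruled out a sample efficient learner with $\widetilde O(d)$ bits.

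We determine the exponent of this requirement. Our main result is that $d^{A-\eta}$ bits force $\exp(d^{\Omega(1)})$ episodes. With two actions, this excludes every method that stores a few weight vectors. With three actions, it excludes every method that stores a covariance matrix per time step. No single polynomial memory budget works for all $A$. We complement this with a memory analysis of TensorPlan, which shows that the exponent cannot be raised.

In our hard instances, the learner must guess a secret, and each wrong guess is answered with a reason why it is wrong. There are about $d^A$ possible reasons, and a learner that records them all succeeds quickly. We arrange the reasons into a sequence of random filters, and a guess hears only from the first filter that it fails. A learner that cannot store a filter keeps failing it at a constant rate, however long it has trained. The cost of exploration therefore doubles with every filter.

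Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm behind the upper bound, and Section 5 constructs the hard instances. Section 6 states the results, whose proofs are in the appendix.

## 2 Related Works

On the statistical side, linear $Q^\star$ is easy when both transitions and rewards are deterministic (Wen & Van Roy, 2013). With random rewards it is exponentially hard if there are many actions (Weisz et al., 2021a), and $\min\{d^{1/4},H^{1/2}\}$ actions suffice for hardness at horizon $H$ (Weisz et al., 2022). For constant $A$, Kane et al. (2022) and Liu et al. (2023) prove lower bounds on running time under complexity assumptions.

Our MDP borrows two devices from these papers. Forcing the learner to flip a variable of a violated constraint is due to Kane et al. (2022). Rounds discounted by truncated exponentials are due to Weisz et al. (2022) and Liu et al. (2023). We add a selection tree, which lets $A$ actions express about $d^A$ different constraints, and a distribution over constraints that defeats bounded memory.

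On the algorithmic side, Zanette & Wainwright (2022) learn linear MDPs with $\widetilde O(d^3H^2)$ storage, and John et al. (2024) study space-saving variants of optimistic value iteration. Ash et al. (2022) replace the covariance matrix in linear bandits by an ensemble of regressors. These works make stronger structural assumptions than we do.

Outside RL, parity learning needs quadratic memory or exponentially many samples (Raz, 2016; Garg et al., 2018). Tradeoffs are also known for linear regression (Sharan et al., 2019; OpenAI, 2026) and for convex optimization and feasibility (Marsden et al., 2022; Blanchard, 2024). For these real-valued problems, gradient descent reaches constant accuracy with nearly linear memory at polynomial cost. Our gap is superpolynomial at constant accuracy.

Our proof takes a union bound over the memory contents at the start of each time interval, following Borodin & Cook (1982). Its level-by-level recursion resembles those of Lengauer & Tarjan (1982) for pebbling and Blanchard (2024) for feasibility. The underlying guessing game is a trial-and-error problem in the sense of Bei et al. (2013). We also use the expanders of Guruswami et al. (2009).

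## 3 Preliminaries

An episodic MDP has a finite state space $\mathcal S$, actions $[A]=\{1,\dots,A\}$, a horizon $H$, and a fixed initial state $s_0$. Each state belongs to a single time step. Rewards lie in $[0,1]$ and have means $r(s,a)$. We write $J(\pi)$ for the expected total reward of a policy $\pi$, and $Q^\star,V^\star$ for the optimal value functions. The learner knows $\mathcal S$ and a feature map $\phi:\mathcal S\times[A]\to\mathbb R^d$. It does not know the transitions or rewards.

**Assumption 1 (Linear $Q^\star$).** There is $\theta^\star$ with $\|\theta^\star\|_2\le B$ such that $Q^\star(s,a)=\langle\theta^\star,\phi(s,a)\rangle$ for all $s,a$. Moreover, $\|\phi(s,a)\|_2\le1$.

**Assumption 2 (Deterministic Transitions).** The next state is a function of the current state and action.

**Bounded-Memory Learners.** An *$M$-bit learner* carries a string of $M$ bits from one episode to the next. Its actions may depend arbitrarily on this string, the episode number, the history of the current episode, and a read-only random seed of unlimited length. At the end of the episode, it computes a new string from the same information. Computation and memory within an episode are unrestricted. Any policy that it outputs is a function of its final string and its seed.

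**Additional Notations.** For $w,u\in\{\pm1\}^n$, $\mathrm{dist}(w,u)$ is the Hamming distance. A subscript restricts the coordinates, as in $\mathrm{dist}_{>b}$ or $\mathrm{dist}_{\le b}$. The restriction of $w$ to $W\subseteq[n]$ is $w_W$. We set $\bar\theta=(1,\theta)$, and $\phi=0$ after the last step. The notation $\widetilde O$ hides logarithms of $d,H,B,1/\epsilon,1/\delta$ and factors depending only on $A$.

## 4 Algorithm Framework

We first describe what it is enough to remember. Algorithm 1 is a version of TensorPlan (Weisz et al., 2021b; 2022), written so that its memory can be counted.

A transition $(s,a,s')$ defines $A$ vectors
$$x^\star_{a'}=\big(r(s,a),\ \phi(s',a')-\phi(s,a)\big)\in\mathbb R^{d+1},\qquad a'\in[A].$$
A *record* of the transition is an estimate $x=(x_{a'})_{a'\in[A]}$ of these vectors. Its residual at $\theta$ is $\mathrm{res}(x,\theta)=\max_{a'}\langle x_{a'},\bar\theta\rangle$. The Bellman equation says that $\mathrm{res}(x^\star,\theta^\star)=0$.

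> **Algorithm 1** TensorPlan with an explicit memory
>
> **Require:** parameters $(N,\kappa,\xi,n_0)$
>
> 1. Set $\mathcal L=\emptyset$.
> 2. For $i=1,\dots,N$:
>    1. Let $\theta_i$ maximize $\max_a\langle\theta,\phi(s_0,a)\rangle$ subject to $\|\theta\|_2\le B$ and $|\mathrm{res}(x,\theta)|\le(B+1)\xi$ for all $x\in\mathcal L$. Let $\pi_i$ be greedy for $\theta_i$.
>    2. For $h=0,\dots,H-1$, run $\pi_i$ for $n_0$ episodes and form a record $x$ of its $h$-th transition. If $\mathrm{res}(x,\theta_i)\le-\kappa$, add $x$ to $\mathcal L$ and move to the next $i$.
>    3. If no record was added, return $\pi_i$.

Ties are broken by a fixed rule, so $\theta_i$ can be recomputed from $\mathcal L$. The memory consists of a few counters and one record for each policy that has failed.

## 5 The Hard Instances

Fix $A\ge2$ and $\eta\in(0,1)$. Set $\mu=\lceil15A/\eta\rceil$ and $m=A\mu$. Let $k$ be the largest power of two such that
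$$p:=k^m\quad\text{satisfies}\quad p^{\mu+12}\le d .$$
Throughout, $d$ is large enough in terms of $A$ and $\eta$. Lemma 10 collects the size estimates that we use.

**Messages and Labels.** A *message* is a polynomial of degree less than $k$ over $\mathbb F_p$. Fix an irreducible polynomial $E$ of degree $k$, let $q=\lfloor p/(mk^2)\rfloor$, and write $z_i=z^{q^i}\bmod E$. A message $z$ has $p$ *labels*
$$\Gamma(z,y)=\big(y,z_0(y),\dots,z_{m-1}(y)\big)\in\mathbb F_p^{m+1},\qquad y\in\mathbb F_p .$$
Let $\Gamma(z)$ be the set of these labels, and $\Gamma(S)=\bigcup_{z\in S}\Gamma(z)$. By Lemma 8,
$$|\Gamma(S)|\ge(1-1/k)\,p\,|S|\qquad\text{whenever }|S|\le K:=q^m. \tag{1}$$
We also set $t=\lfloor K/k\rfloor$.

**Wires and Scopes.** Fix a Boolean circuit of fan-in at most two that computes all labels of $z$ from the bits of $z$. Let $n$ be its number of wires, meaning inputs and gate outputs. Let $\mathrm{enc}(z)\in\{\pm1\}^n$ list the wire values on input $z$.

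A *scope* is one of the following sets of wires. Each gate has a scope consisting of its inputs and its output. Each $y\in\mathbb F_p$ has a scope $C_y$ consisting of the wires that carry $z_0(y),\dots,z_{m-1}(y)$. With $\ell=\mu\log_2p$, every scope has at most $A\ell$ wires.

To each scope we attach a complete $A$-ary tree of depth $D_0=1+\lceil\log_A\ell\rceil$. Its leaves are marked with the wires of the scope, with repetitions allowed. Every wire of the scope appears, and each subtree of the root contains at most $\ell$ distinct wires. Let $W(v)$ be the set of wires at or below a node $v$. Let $\mathcal W$ consist of $\emptyset$ and the sets $W(v)$ for all non-root nodes of all trees.

**The Secret and the Refuter.** An instance is drawn as follows. Choose a message $z^\star$ and a point $y^\star\in\mathbb F_p$ uniformly and independently, and set $u=\mathrm{enc}(z^\star)$. Then choose *filters* $F_1,\dots,F_k$ by placing each label outside $\Gamma(z^\star)$ in each $F_i$ independently with probability $4/p$.

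A message $z$ *passes level $i$* if $\Gamma(z)$ is disjoint from $F_1,\dots,F_i$. It is *rejected at level $i$* if it passes level $i-1$ but not level $i$. It *survives* if it passes level $k$. In particular, $z^\star$ survives.

Fix orderings of the gates and of $\mathbb F_p$. The *refuter* $O$ maps each $w\ne u$ to a scope.

1. If $w$ violates some gate, return the scope of the first such gate. Otherwise $w=\mathrm{enc}(z)$ for a message $z\ne z^\star$.
2. If $z$ is rejected at level $i$, return $C_y$ for the first $y$ with $\Gamma(z,y)\in F_i$.
3. If $z$ survives and $\Gamma(z,y^\star)\ne\Gamma(z^\star,y^\star)$, return $C_{y^\star}$.
4. Otherwise return $C_y$ for the first $y$ with $z(y)\ne z^\star(y)$.

In every case,
$$w\text{ and }u\text{ differ somewhere on }O(w). \tag{2}$$

**The MDP.** Let $L=p^6$, $R=L^2$ and $\gamma=1/(6nL^3)$. For $0\le j\le R+1$, define
$$\lambda_j=(R+j)\gamma,\qquad g_j(x)=1-\lambda_jx+\lambda_j^2\,\frac{x(x-1)}2 .$$
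An episode maintains a vector $w$, initially all ones, and a scale $\rho$, initially $1$. It consists of rounds $j=0,\dots,R$, each with the following parts.

1. *Selection* (skipped in round 0). A scope is on display. The learner uses $D_0$ actions to walk from the root of its tree to a leaf. That leaf's coordinate of $w$ is flipped.
2. *Sweep.* For $b=1,\dots,n$, action 1 flips $w_b$ and every other action leaves it unchanged.
3. *Closing* (part of the last transition of the sweep). Let $f$ be the number of flips in this round, and update $\rho\leftarrow\rho\,g_j(f)$. If $w=u$ or $j=R$, pay a Bernoulli reward with mean $\rho\,g_{j+1}(\mathrm{dist}(w,u))$ and move to an absorbing state. Otherwise display $O(w)$ and begin the next round.

All other rewards are zero, and $H=(R+1)n+RD_0$. A state is the list of actions taken and scopes displayed so far. We let $\mathcal S$ contain all such lists, with arbitrary scopes, together with one absorbing state per time step. Thus $\mathcal S$ does not depend on the instance. A non-absorbing state determines $j$, $w$, $\rho$ and the current flip count $f$.

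## 6 Analysis

We begin with the guarantee for Algorithm 1. Its polynomial sample complexity is essentially that of Weisz et al. (2022), and we add the memory bound.

**Theorem 1 (Upper Bound).** Fix $\epsilon,\delta\in(0,1)$. Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 returns a policy with $J(\pi)\ge V^\star(s_0)-\epsilon$. It uses
$$\widetilde O\Big(H\big(dH(B+1)/\epsilon\big)^{2A}\Big)\ \text{episodes}\qquad\text{and}\qquad\widetilde O\big(d^A\min\{d,\log|\mathcal S|\}\big)\ \text{bits}.$$

The parameter choices and the proof are in Appendix B. Our main theorem shows that slightly less memory has a drastic cost.

**Theorem 2 (Lower Bound).** Fix $A\ge2$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds for all large $d$. There are a state space $\mathcal S$, a feature map $\phi$, and a distribution over MDPs with $A$ actions such that:

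1. Every MDP in the support satisfies Assumptions 1 and 2 with $B=2$. It has $H\le d^\eta$, $\log_2|\mathcal S|\le d^\eta$ and $V^\star(s_0)\ge0.99$. The total reward of an episode is always 0 or 1.
2. Every learner with at most $d^{A-\eta}$ bits receives zero reward in all of its first $\exp(d^c)$ episodes, with probability at least $1-d^{-c}$.
3. Some learner with at most $d^A$ bits plays an optimal policy in all but at most $d^A$ episodes, on every MDP in the support.

Part 2 gives linear regret for $\exp(d^c)$ episodes. It also rules out PAC learning, since an output policy can be run for one more episode. The exponent is tight: on any MDP satisfying part 1, Theorem 1 needs only $\widetilde O(d^{A+\eta})$ bits. Appendix A.4 further shows that $V^\star$ is linear on all reachable states, and that a generative model does not help.

A learner that runs for few episodes can store everything it sees. Hence Theorem 2 also shows that the exponent of $d$ in the sample complexity must grow linearly with $A$.

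**Corollary 3 (Unlimited Memory).** On the instances of Theorem 2, every learner receives zero reward in its first $d^{A-2\eta}$ episodes, with probability at least $1-d^{-c}$.

## 7 Conclusion

With a linear $Q^\star$, deterministic transitions and $A$ actions, sample efficient exploration requires $d^{A-o(1)}$ bits, although the optimal policy is described by $d$ numbers. The extra memory holds the reasons why earlier candidates failed, and a learner that discards them must keep rediscovering them.

Some questions remain. Our constant $c$ is of order $\eta^2/A^3$, and we have not optimized it. When $\log|\mathcal S|\ge d$, the upper bound is $\widetilde O(d^{A+1})$, which leaves a gap of a factor $d$. Our instances also do not address stronger assumptions, such as linear MDPs or Bellman completeness.

## References

Agarwal, A., Henaff, M., Kakade, S., and Sun, W. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.

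Ash, J. T., Zhang, C., Goel, S., Krishnamurthy, A., and Kakade, S. Anti-concentrated confidence bonuses for scalable exploration. *ICLR*, 2022.

Bei, X., Chen, N., and Zhang, S. On the complexity of trial and error. *STOC*, 2013.

Blanchard, M. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

Borodin, A. and Cook, S. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.

Garg, S., Raz, R., and Tal, A. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 2009.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

John, P. G., Bhattacharyya, A., Maniu, S., Myrisiotis, D., and Wu, Z. Efficient, low-regret, online reinforcement learning for linear MDPs. arXiv:2411.10906, 2024.

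Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.

Lengauer, T. and Tarjan, R. E. Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM*, 1982.

Liu, S., Mahajan, G., Kane, D., Lovett, S., Weisz, G., and Szepesvári, C. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

Raz, R. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

Weisz, G., Amortila, P., and Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021a.

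Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N., and Szepesvári, C. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021b.

Weisz, G., Szepesvári, C., and György, A. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

Wen, Z. and Van Roy, B. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.

Zanette, A. and Wainwright, M. J. Stabilizing Q-learning with linear architectures for provably efficient learning. *ICML*, 2022.

## A Analysis of the Hard Instances

We first verify Assumption 1. We then show that a bounded-memory learner finds few surviving messages, and that few survivors are not enough to locate the secret.

### A.1 Realizability

**Lemma 4 (Optimal Values).** In every instance, $Q^\star=0$ at absorbing states. At a selection state where action $a$ leads to the node $v$,
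$$Q^\star(s,a)=\rho\,g_j\big(\mathrm{dist}(w,u)+2\cdot\mathbf 1\{w_{W(v)}=u_{W(v)}\}\big). \tag{3}$$
At a sweep state at position $b$, where action $a$ results in the vector $w'$ and flip count $f'$,
$$Q^\star(s,a)=\rho\,g_j\big(f'+\mathrm{dist}_{>b}(w',u)\big)\,g_{j+1}\big(\mathrm{dist}_{\le b}(w',u)\big). \tag{4}$$

*Proof.* Let $Q$ be the claimed function and $V(s)=\max_aQ(s,a)$. It suffices to check the Bellman equation for $Q$. All arguments of $g_j$ and $g_{j+1}$ below lie in $\{0,\dots,n+1\}$, so Lemma 9 applies.

At a selection state at node $v$, the set $W(v)$ is the union of the sets of its children. Since $g_j$ is nonincreasing,
$$V(s)=\rho\,g_j\big(\mathrm{dist}(w,u)+2\cdot\mathbf 1\{w_{W(v)}=u_{W(v)}\}\big). \tag{5}$$

At a sweep state, put $x=f+\mathrm{dist}_{\ge b}(w,u)$ and $x'=\mathrm{dist}_{<b}(w,u)$. An action that results in $w'_b=u_b$ has arguments $(x,x')$ in (4). Flipping a correct coordinate gives $(x+1,x'+1)$, which is no better by monotonicity. Keeping a wrong coordinate gives $(x-1,x'+1)$, which is no better by Lemma 9(b). Hence
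$$V(s)=\rho\,g_j\big(f+\mathrm{dist}_{\ge b}(w,u)\big)\,g_{j+1}\big(\mathrm{dist}_{<b}(w,u)\big). \tag{6}$$

There are four kinds of transitions from non-absorbing states.

- For a move to an internal tree node, (3) equals (5) at the next state.
- For a move to a leaf, the next state has $b=f=1$. The flip lowers the distance by one if the coordinate was wrong, and raises it by one otherwise. As $g_{j+1}(0)=1$, (3) equals (6) at the next state.
- For a sweep step with $b<n$, (4) equals (6) at the next state.
- For $b=n$, (4) equals $\rho'g_{j+1}(\mathrm{dist}(w',u))$, where $\rho'$ is the updated scale. If the next state is absorbing, this is the mean reward. Otherwise the next state is at the root of the tree of $O(w')$. There the indicator in (5) vanishes by (2), so the two values agree. ∎

The indicator at a root involves up to $A\ell$ wires, but it never appears in $Q^\star$. This is why $d$ can be close to $2^\ell$ while there are more than $2^{A\ell}$ labels.

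**Lemma 5 (Linear Features).** There is a feature map into $\mathbb R^d$, independent of the instance, for which Assumption 1 holds with $B=2$.

*Proof.* Let $\chi(u)$ be the vector with coordinates
$$\mathbf 1\{u_W=\sigma\}\prod_{i\in I}u_i,\qquad W\in\mathcal W,\quad\sigma\in\{\pm1\}^W,\quad I\subseteq[n],\ |I|\le4 .$$
For every $u$, we have $\|\chi(u)\|_2^2=G$, where $G=|\mathcal W|\sum_{i\le4}\binom ni\le p^{11}$. The vector has at most $G2^\ell\le p^{\mu+11}$ coordinates.

Fix a non-absorbing pair $(s,a)$, and use $\mathbf 1\{w_i\ne u_i\}=(1-w_iu_i)/2$. Each argument $x$ in (3) and (4) is then an affine expression in the $u_i$ and at most one indicator. Its coefficients depend only on $(s,a)$ and have $\ell_1$ norm at most $n+2\le2n$.

The $\ell_1$ norm of coefficients is submultiplicative. It does not grow when we replace $u_i^2$ by 1, or the square of an indicator by the indicator. Since every $\lambda_j\le1/(2nL)$, the expression $g_j(x)-1$ has norm at most
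$$2n\lambda_j+n(2n+1)\lambda_j^2\le2/L .$$
Formula (3) involves one indicator and has degree at most two in $u$. Formula (4) involves no indicator and has degree at most four. Therefore
$$Q^\star(s,a)=\rho\,\big(1+\langle\psi(s,a),\chi(u)\rangle\big)$$
for a vector $\psi(s,a)$ that is independent of the instance and satisfies $\|\psi(s,a)\|_1\le(1+2/L)^2-1\le5/L$. Define
$$\phi(s,a)=\frac{\rho}{\sqrt2}\big(1,\sqrt G\,\psi(s,a)\big),\qquad\theta^\star=\sqrt2\,\big(1,\chi(u)/\sqrt G\big),$$
with $\phi=0$ at absorbing states. Then $\|\theta^\star\|_2=2$ and $\|\phi\|_2^2\le(1+25G/L^2)/2\le1$. The dimension is at most $p^{\mu+12}\le d$, and we pad with zeros. ∎

### A.2 Few Guesses Survive the Filters

Fix a learner with at most $d^{A-\eta}$ bits, fix its seed, and let it run for $T\le2^{k/2}$ episodes.

We analyze an *idealized run*, in which all rewards are zero and no episode is absorbed early. Scopes are supplied by a map $O'$ that follows rules 1 and 2 of the refuter and returns $C_{y^\star}$ for every surviving message, including $z^\star$. Thus $O'$ depends only on $F=(F_1,\dots,F_k)$ and $y^\star$.

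Each episode makes exactly $R$ queries to $O'$, so there are $TR<2^k$ queries in total. We say that $z$ is queried when $\mathrm{enc}(z)$ is. The *configuration* before a query consists of the learner's string at the start of the episode and the answers received during the episode. By Lemma 10(c), there are at most $2^{p^{m-3}}$ configurations. The index of a query and the configuration determine that query. Together with the answer, they determine the next configuration.

**Lemma 6 (Few Survivors).** With probability at least $1-1/k$, the idealized run queries at most $t$ distinct surviving messages.

*Proof.* Condition on $z^\star$ and $y^\star$, and call a message *wrong* if it differs from $z^\star$. For a level $i$, a query index $\tau$ and a configuration $\omega$, consider the idealized run started from $\omega$ at index $\tau$. Let $\mathcal E(i,\tau,\omega)$ be the event that some initial segment of this run queries

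- at least $t$ distinct wrong messages that pass level $i$, and
- fewer than $t$ distinct messages that are rejected at level $i$.

To bound its probability, fix all filters other than $F_i$, and reveal $F_i$ only as needed. When a queried message $z$ passes level $i-1$, inspect its labels in order until one lies in $F_i$ or none remain. The first inspection of a label outside $\Gamma(z^\star)$ tosses a fresh coin, which shows heads with probability $4/p$. These inspections determine the answer to the query. Since $\omega$ is fixed, the coins, taken in the order tossed, are an initial part of an i.i.d. sequence.

Suppose that a set $S$ of $t$ wrong messages has been queried and has passed level $i$. Then all their labels have been inspected. Applying (1) to $S\cup\{z^\star\}$, the number of coins tossed is at least
$$|\Gamma(S)\setminus\Gamma(z^\star)|\ge\tfrac34(t+1)p-p\ge tp/2 .$$
Each head is the first label in $F_i$ of some queried message that is rejected at level $i$. Distinct heads therefore come from distinct rejected messages.

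So on $\mathcal E(i,\tau,\omega)$, the first $tp/2$ coins contain fewer than $t$ heads. The expected number is $2t$, and the Chernoff bound gives probability at most $e^{-t/4}$. Since $t\ge8p^{m-3}$, a union bound shows that none of these events occurs, except with probability
$$k\cdot2^k\cdot2^{p^{m-3}}\cdot e^{-t/4}\le1/k .$$

Assume that none occurs. We claim that any interval of the learner's idealized run containing $t$ distinct wrong messages that pass level $i$ has at least $2^i$ queries. This is clear for $i=0$.

For $i\ge1$, the interval is an initial segment of the run from some $(\tau,\omega)$. It therefore also contains $t$ distinct messages rejected at level $i$, all of which are wrong. In total, it contains $2t$ distinct wrong messages that pass level $i-1$. Cut the interval just after $t$ of them have appeared. Each part contains at least $t$ of them, so by induction each part has at least $2^{i-1}$ queries. This proves the claim.

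The whole run has fewer than $2^k$ queries, so it contains fewer than $t$ distinct wrong survivors. The only other survivor is $z^\star$. ∎

### A.3 The Secret Stays Hidden

Call a query a *hit* if it encodes a surviving message $z$ with $\Gamma(z,y^\star)=\Gamma(z^\star,y^\star)$.

**Lemma 7 (No Hit).** The idealized run contains a hit with probability at most $4/k$.

*Proof.* Let $\mathcal Z(F)$ be the set of surviving messages. Let $P_0$ be the law of $F$ when every label, without exception, joins each filter independently with probability $4/p$. Every message has exactly $p$ labels, so
$$\Pr(z^\star=z,\,F)=p^{-k}\,(1-4/p)^{-pk}\,P_0(F)\,\mathbf 1\{z\in\mathcal Z(F)\}.$$
Hence, given $F$, the pair $(z^\star,y^\star)$ is uniform on $\mathcal Z(F)\times\mathbb F_p$. Summing the same formula and using $K\le p^m$ gives
$$\Pr\big(|\mathcal Z(F)|<K\big)\le Kp^{-k}e^{5k}\le1/k .$$

Fix $F$ with $|\mathcal Z(F)|\ge K$. For each $y$, consider the idealized run with $y^\star=y$. Collect $\Gamma(z,y)$ for the first $t$ distinct survivors $z$ that it queries, or for all of them if there are fewer. Let $Y$ be the union of these collections over $y$. Then $|Y|\le tp$, and $Y$ depends only on $F$. On the event of Lemma 6, a hit implies $\Gamma(z^\star,y^\star)\in Y$.

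Let $S$ be any set of $K$ messages. By (1), at least $(1-1/k)Kp-tp$ labels in $\Gamma(S)$ lie outside $Y$. So the fraction of pairs $(z,y)\in S\times\mathbb F_p$ with $\Gamma(z,y)\in Y$ is at most $1/k+t/K\le2/k$. Averaging over the $K$-element subsets of $\mathcal Z(F)$ gives
$$\Pr\big(\Gamma(z^\star,y^\star)\in Y\mid F\big)\le2/k .$$
Adding the three error probabilities proves the lemma. ∎

### A.4 Concluding the Lower Bound

*Proof of Theorem 2.* Part 1 follows from the construction and Lemmas 5 and 10(b). For the optimal value, (6) and Lemma 9(a) give $V^\star(s_0)\ge1-1/L$.

For part 2, take $c=1/(2m(\mu+13))$. By Lemma 10(e), $d^c\le\sqrt k$, so $T=\lfloor\exp(d^c)\rfloor\le2^{k/2}$. Run the real and idealized processes with the same seed and instance. If a query $w$ is not a hit, then $w\ne u$ and $O(w)=O'(w)$. The two processes therefore agree, with zero reward, until there is a hit or a reward of 1 at the end of round $R$.

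Each of the rounds $1,\dots,R$ contains at least one flip. Hence the reward at the end of round $R$ has mean at most
$$\prod_{j=1}^Rg_j(1)=\prod_{j=1}^R(1-\lambda_j)\le e^{-R^2\gamma}=e^{-L/(6n)}\le e^{-p^4/6}. \tag{7}$$
By Lemma 7, for every seed the probability of receiving any reward is at most
$$4/k+Te^{-p^4/6}\le5/k\le d^{-c}.$$

For part 3, the learner keeps one bit per label, which takes $p^{m+1}\le d^A$ bits. In each episode, it takes the first message $z$ with no marked label and sweeps $w$ to $\mathrm{enc}(z)$ in round 0. If $z=z^\star$, this policy is optimal by (6). Otherwise a scope $C_y$ is displayed, and the learner marks the previously unmarked label $\Gamma(z,y)$. By (2), this label is not in $\Gamma(z^\star)$, so $z^\star$ remains available. Thus at most $p^{m+1}$ episodes are suboptimal. ∎

*Proof of Corollary 3.* By Lemma 10(b), the transcripts of $d^{A-2\eta}$ episodes fit in $d^{A-\eta}$ bits. Over this period every learner is a $d^{A-\eta}$-bit learner, and Theorem 2 applies. ∎

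**Two Extensions.** First, at every reachable root the indicator in (5) is zero. The proof of Lemma 5 then applies to (5) and (6), so $V^\star$ is linear on all reachable states.

Second, suppose that the learner may sample any pair $(s,a)\in\mathcal S\times[A]$ from a generative model, and keeps $d^{A-\eta}$ bits between calls. Each call needs at most one query to the refuter, and (7) holds for every list in $\mathcal S$. The proof above therefore applies to $\exp(d^c)$ calls followed by one episode of the output policy.

## B Analysis of Algorithm 1

*Proof of Theorem 1.* Set $\beta=B+1$, $\kappa=\epsilon/(2H)$, $\alpha=(\kappa/(3\beta))^A$ and $D=(d+1)^A$. Choose
$$N=D\lceil4\log_2(2/\alpha)\rceil,\qquad\xi=\alpha/\sqrt{2N},\qquad n_0=\lceil8\xi^{-2}\ln(2NH/\delta)\rceil .$$

**Accuracy and Cost.** A deterministic policy follows the same path in every episode. To form a record, we round each observed reward to a multiple of $\xi/4$ and average. We store this average together with either the triple $(s,a,s')$ or the $A$ feature differences, each rounded to Euclidean accuracy $\xi/2$.

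A record thus takes $\widetilde O(\min\{d,\log|\mathcal S|\})$ bits. There are at most $N$ stored records and at most $NHn_0$ episodes, which gives the stated costs.

By Hoeffding's inequality, with probability at least $1-\delta$, every record formed satisfies $\|x_{a'}-x^\star_{a'}\|_2\le\xi$ for all $a'$. Assume this event. Then $\|x_{a'}\|_2\le3$, and residuals are accurate to within $\beta\xi\le\kappa$ whenever $\|\theta\|_2\le B$. In particular, $\theta^\star$ is always feasible.

**Optimism.** Write $V_i(s)=\max_a\langle\theta_i,\phi(s,a)\rangle$. Feasibility of $\theta^\star$ gives $V_i(s_0)\ge V^\star(s_0)$. If iteration $i$ adds no record, then along the path of $\pi_i$,
$$r(s_h,a_h)+V_i(s_{h+1})-V_i(s_h)\ge-2\kappa\qquad\text{for all }h.$$
Summing over $h$ gives $J(\pi_i)\ge V^\star(s_0)-\epsilon$.

**Number of Iterations.** Suppose that every iteration $i\le N$ adds a record $x^i$. Define two vectors in the unit ball of $\mathbb R^D$:
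$$X_i=\bigotimes_{a'\in[A]}(x^i_{a'}/3),\qquad\Theta_i=(\bar\theta_i/\beta)^{\otimes A}.$$
Every $\langle x^i_{a'},\bar\theta_i\rangle$ is at most $-\kappa$, so $|\langle X_i,\Theta_i\rangle|\ge\alpha$. For $j<i$, feasibility of $\theta_i$ gives some $a'$ with $|\langle x^j_{a'},\bar\theta_i\rangle|\le\beta\xi$, so $|\langle X_j,\Theta_i\rangle|\le\xi$.

Let $\Sigma_i=\frac{\alpha^2}2I+\sum_{j<i}X_jX_j^\top$. Then $\Theta_i^\top\Sigma_i\Theta_i\le\alpha^2/2+N\xi^2=\alpha^2$. By Cauchy–Schwarz, $X_i^\top\Sigma_i^{-1}X_i\ge1$, and hence $\det\Sigma_{i+1}\ge2\det\Sigma_i$.

On the other hand, $\det\Sigma_{N+1}\le(\alpha^2/2+N/D)^D$. With $\nu=N/D$, we obtain $2^\nu\le1+2\nu/\alpha^2$. But the choice of $N$ gives $2^{\nu/2}\ge\max\{\nu,4/\alpha^2\}$, so $2^\nu\ge4\nu/\alpha^2$, a contradiction. Some iteration therefore returns a policy. ∎

## C Auxiliary Lemmas

**Lemma 8 (Theorem 3.3 of Guruswami et al., 2009).** Let $p$ be a prime power, let $k,m,q$ be positive integers, and let $E$ be irreducible of degree $k$ over $\mathbb F_p$. Define $\Gamma$ as in Section 5. Every set $S$ of at most $q^m$ polynomials of degree less than $k$ satisfies
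$$|\Gamma(S)|\ge\big(p-(k-1)(q-1)m\big)|S|.$$

Our choice of $q$ gives $kqm\le p/k$, which yields (1).

**Lemma 9 (Discount Polynomials).** For $0\le j\le R+1$, we have $\lambda_j\le1/(2nL)$. Moreover:

(a) On $\{0,\dots,n+1\}$, the function $g_j$ is nonincreasing with values in $[1-1/L,1]$.

(b) If $j\le R$, $1\le x\le n+1$ and $0\le x'\le n$ are integers, then $g_j(x-1)\,g_{j+1}(x'+1)\le g_j(x)\,g_{j+1}(x')$.

*Proof.* We have $\lambda_j\le3R\gamma=1/(2nL)$. Thus $g_j(x)\ge1-\lambda_jx\ge1-1/L\ge1/2$ on the stated range. Expanding both sides shows that
$$g_j(x+1)=(1-\lambda_j)g_j(x)+\lambda_j^3\,x(x-1)/2 .$$
Since $\lambda_j^3n^2\le\gamma$, for integers $0\le x\le n$ we get
$$1-\lambda_j\le\frac{g_j(x+1)}{g_j(x)}\le1-\lambda_j+\gamma\le1 .$$
With $g_j(0)=1$, this proves (a). Since $\lambda_{j+1}-\gamma=\lambda_j$, it also gives
$$\frac{g_{j+1}(x'+1)}{g_{j+1}(x')}\le1-\lambda_j\le\frac{g_j(x)}{g_j(x-1)},$$
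which is (b). ∎

**Lemma 10 (Sizes).** For large $d$, the circuit can be chosen so that the following hold.

(a) $2\le n\le p^2$ and $|\mathcal W|\le p^3$.

(b) $H\le p^{16}\le d^\eta$. A state, or the transcript of an episode, can be written with $p^{16}$ bits.

(c) $d^{A-\eta}+p^{16}\le p^{m-3}$ and $p^{m+1}\le d^A$.

(d) $8p^{m-3}\le t<K$.

(e) $d\le k^{m(\mu+13)}$.

*Proof.* Note that $m\ge60$ and $\eta\mu\ge15A\ge30$.

For (a), schoolbook arithmetic and repeated squaring compute all the $z_i$ with $O(mk^2\log^3p)$ gates. Evaluating them at all points takes $O(pmk\log^2p)$ more. So $n\le p^2$. There are at most $n+p$ scopes, and each tree has at most $2A^2\ell$ non-root nodes. This gives $|\mathcal W|\le p^3$.

For (b), we have $H=O(p^{14})$, and each step contributes $O(\log p)$ bits. Also $d^\eta\ge p^{\eta\mu}\ge p^{30}$.

Maximality of $k$ gives $d<(2^mp)^{\mu+12}\le p^{\mu+13}$, which is (e). It follows that $d^{A-\eta}\le p^{m+13A-\eta\mu}\le p^{m-4}$. Together with $d^A\ge p^{m+12A}$, this gives (c).

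Finally, $K\ge(p/(2mk^2))^m=p^{m-2}/(2m)^m$. Since $t=\lfloor K/k\rfloor$ and $p/k\to\infty$, (d) follows. ∎
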